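# PLANNING BY MAJORITY: WHERE A SHARED IMPROVEMENT TARGET LEADS IN CONTINUOUS CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A differentiable model lets an agent refine a sequence of $H$ continuous actions before acting. The D3P planner of Zhu et al. (2023) does this without Hessians: it asks every timestep for the same improvement and searches for the best common target. We study which timesteps end up optimized. For the open-loop form of the planner, on any smooth strongly concave return, the answer is a majority law. (1) Under exact search the plans converge, and at least half of the timesteps are stationary in the limit. (2) Every strict majority can freeze the other timesteps, from an open set of plans arbitrarily close to the optimum. More generally, the fraction left non-stationary is at most the ratio of realized to predicted gain, so overshooting until this ratio is below $1/H$ restores convergence. For scalar actions and quadratic returns, we prove an exact volume identity that does not depend on the Hessian. We obtain almost sure linear convergence below the threshold and a lower bound of order $H^2\log(1/\varepsilon)$ iterations, attained on decoupled problems. Finally, we show that no monotone choice of targets repairs the feedback form of the planner.

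## 1 INTRODUCTION

Model-based reinforcement learning can use its model at decision time to improve the actions proposed by a policy. With continuous actions this is a trajectory optimization problem. Second derivatives of a neural model are expensive, which makes first-order planners attractive.

Deep Differential Dynamic Programming (D3P; Zhu et al., 2023) is such a planner, with an unusual step. At each timestep it linearizes the action-value function and takes the shortest move predicted to raise it by $\Delta=V_{\max}-Q$. The number $\Delta$ is selected by a grid search on the return. Thus one target is shared by timesteps with very different room for improvement. We ask: *when the target is chosen as well as possible, which timesteps get optimized?*

Two difficulties stand in the way. (1) The move at a timestep is inversely proportional to its gradient. The direction can become orthogonal to the full gradient, and the usual line-search theory does not apply. (2) A nearly stationary timestep forces the target toward zero, so there is no uniform progress per iteration.

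We handle the first difficulty by tracking how the realized gain is divided among timesteps. We handle the second by studying the iteration backward in time, where a residue formula gives exact averages.

This paper makes three contributions. (1) We prove the majority law for open-loop D3P and locate the gain ratio below which it always reaches the optimum. (2) We prove a volume identity and two-sided rates for the repaired planner on quadratic returns with scalar actions. (3) We show that, near an optimum, the feedback form moves its first $H-1$ actions essentially along one ray.

## 2 RELATED WORK

**Trajectory optimization:** Classical DDP and its linear-quadratic variants have local and global convergence theories (Murray & Yakowitz, 1984; Roulet et al., 2022). They use curvature matrices that D3P omits. Zhu et al. (2023) state a one-step error bound and infer convergence from good initializations. Corollary 1 and Theorem 5 below show that this conclusion fails for the searched target.

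**Target-based steps:** For one timestep, the D3P update is the step of Polyak (1969). Orabona & D'Orazio (2025) show that a fixed unattainable target makes the optimum unstable. For one timestep, an exact search over the target removes that instability, since it gives steepest ascent. Our obstruction comes from sharing the target.

**Line search:** Standard guarantees combine a step rule, such as that of Goldstein (1965), with control of the angle between direction and gradient (Nocedal & Wright, 2006). Jamming at non-stationary points is a classical danger (Wolfe, 1972). For our direction, the standard argument controls only the smallest block gradient, and hence one timestep at each cluster point. We obtain half of the timesteps, which is sharp.

**Volume identities:** Boole (1857) showed that $x\mapsto x-1/x$ preserves length. Aomoto & Forrester (2000) extended this to real hyperplane arrangements by counting solutions in chambers and applying the residue theorem. We borrow their strategy. Their maps correspond to a fixed target, whereas ours depends on the plan. Gu (2026) uses an inverse-image volume formula for a different map to study cyclic steepest descent.

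## 3 PRELIMINARIES

**Planning problem.** Fix $H\ge2$ and an initial state $x_1$. A plan is $a=(a_1,\dots,a_H)$ with $a_h\in\mathbb R^d$. Its return is
$$J(a)=\sum_{h=1}^H w_h\,r_h(x_h,a_h),\qquad x_{h+1}=f(x_h,a_h),$$
where $w_h>0$ and $\sum_hw_h=1$. The last reward may be a critic. Undiscounted planning has $w_h=1/H$, and a discount $\gamma$ gives $w_h\propto\gamma^{h-1}$.

**The D3P planner.** The backward pass computes the row vectors
$$Q_a=r_a+\tfrac{w_{h+1}}{w_h}V_x^{h+1}f_a,\qquad Q_x=r_x+\tfrac{w_{h+1}}{w_h}V_x^{h+1}f_x,\qquad V_x^h=Q_x-Q_aK_h,$$
with the continuation terms omitted at $h=H$. Subscripts $a,x$ denote derivatives. The forward pass sets $\delta a_h=\Delta\,Q_a^+-K_h\delta x_h$, where $Q_a^+=Q_a^\top/\|Q_a\|^2$ and $\delta x_h$ is the change in state.

Zhu et al. consider two forms. The *feedback form*, their Algorithm 1, has $K_h=Q_a^+Q_x$. The *open-loop form*, their Corollary 1, has $K_h=0$. The two coincide when rewards do not depend on the state. We read their inverse of $Q_a^\top Q_a$ as a pseudo-inverse, and their input $V_{\max}-Q$ as one number shared by all timesteps.

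Write $g_h=\nabla_{a_h}J$. In the open-loop form $Q_a=g_h^\top/w_h$, so the iteration is
$$a^{n+1}=a^n+\Delta_n\,p(a^n),\qquad p_h=w_h\frac{g_h}{\|g_h\|^2},\qquad \Delta_n>0. \tag{1}$$
Since $\langle\nabla J,p\rangle=1$, the predicted gain is $\Delta_n$. The *gain ratio* is
$$\sigma_n=\frac{J(a^{n+1})-J(a^n)}{\Delta_n}.$$

**Target search.** For $\beta>1$, *$\beta$-search* maximizes $J(a+\Delta p)$ over $\Delta\in\{\beta^j:j\in\mathbb Z\}$. This is the geometric grid of Zhu et al. (Appendix C.1) with its end points removed. We let $\beta=1$ denote exact search over all $\Delta>0$.

**Standing assumptions.**

**Assumption 1.** $J$ is $C^2$ and $\mu I\preceq-\nabla^2J\preceq LI$ for some $0<\mu\le L$.

**Assumption 2.** Along a run of (1), $g_h(a^n)\ne0$ for all $h$ and $n$.

Assumption 1 covers linear-quadratic control with convex state costs and positive definite action costs. Assumption 2 is also made by Zhu et al. For analytic $J$ and $\beta$-search it holds from almost every initial plan (Lemma 3).

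**Notations.** Let $a^*$ be the maximizer and $E(a)=J(a^*)-J(a)$ the gap. The stationary timesteps of a plan form the set $S(a)=\{h:g_h(a)=0\}$, and $N(a)$ is its complement. Put $w(S)=\sum_{h\in S}w_h$ and $w_{\min}=\min_hw_h$.

## 4 PLANNING WITH A SHARED TARGET

We first describe the limits of (1), then study the speed of a repaired rule, and finally treat feedback. Proofs are in the appendices.

### 4.1 The majority law

The idea is as follows. Near the limit, a non-stationary timestep barely moves, so it delivers its predicted share $w_h\Delta$ of the gain. If these shares add up to more than the realized gain, the nearly stationary timesteps must get worse, and they cannot converge. If the shares add up to less, the nearly stationary timesteps supply the difference. They have little left to supply, so the sum of all future targets is small and the other timesteps freeze.

**Theorem 1.** *If a run of (1) has $\inf_n\sigma_n>0$, then it converges to a plan $a^\infty$, and*
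$$w(N(a^\infty))\le\limsup_{n\to\infty}\sigma_n. \tag{2}$$

The bound cannot be lowered for any $J$, because every plan that satisfies it strictly is stable.

**Theorem 2.** *Let $\bar a$ be a plan with $w(N(\bar a))<\underline\sigma<1$. Every neighborhood $U$ of $\bar a$ contains a neighborhood $U_0$ with the following property. A run that starts in $U_0$, and has $\sigma_n\ge\underline\sigma$ whenever $a^n\in U$, never leaves $U$.*

Exact search realizes asymptotically half of the predicted gain. This produces the majority.

**Corollary 1 (majority law).** *Consider (1) with $\beta$-search, $\beta\ge1$.*

*(i) Every run converges, and $w(S(a^\infty))\ge\frac1{1+\beta}$.*

*(ii) Let $S$ be a proper subset of the timesteps with $w(S)>\frac\beta{1+\beta}$. Every neighborhood of $a^*$ contains a nonempty open set from which every run has $S(a^\infty)\subseteq S$ and $E(a^\infty)\ge0.99\,E(a^0)$.*

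*(iii) With equal weights and exact search, every run converges to $a^*$ if $H=2$. For every $H\ge3$, the failure in (ii) occurs for every $J$.*

For equal weights and exact search, at least $\lceil H/2\rceil$ timesteps become stationary, and any $\lfloor H/2\rfloor+1$ can freeze the rest.

### 4.2 Reaching the optimum by overshooting

Theorem 1 also gives a repair. Fix $0<\sigma_-<\sigma_+<w_{\min}$ and choose $\Delta_n$ so that $\sigma_n\in[\sigma_-,\sigma_+]$. The gain ratio decreases continuously from $1$ to $-\infty$ as $\Delta$ grows, so bisection finds such a target. By (2), every run then converges to $a^*$. By Theorem 2, the threshold $w_{\min}$ cannot be raised.

For the rate, let $d=1$ and let $J$ be quadratic with Hessian $-A$. The step with gain ratio exactly $\sigma$ is
$$T_\sigma(a)=a+\frac{2(1-\sigma)}{p^\top Ap}\,p.$$
For small $\sigma$ this is almost twice the exact-search step.

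**Theorem 3.** *For $0<\sigma<1/2$, every $A\succ0$, all weights, and every Borel set $B\subseteq\mathbb R^H$,*
$$\operatorname{vol}(T_\sigma^{-1}B)=\frac{\operatorname{vol}(B)}{1-2\sigma}. \tag{3}$$

In particular, almost every orbit satisfies Assumption 2. Let $\Lambda=\operatorname{diag}(w_h/A_{hh})$, and let $\lambda$ be the smallest eigenvalue of $\Lambda^{1/2}A\Lambda^{1/2}$.

**Theorem 4.** *Let $0<\sigma<w_{\min}$, draw $a^0$ uniformly from $\{E\le E_0\}$, and put $a^n=T_\sigma^n(a^0)$. There are $s>0$ and $\theta<1$, depending only on $A,w,\sigma$, such that for all $n$ and $0<\varepsilon<1$,*
$$\mathbb P\big(E(a^n)>\varepsilon E_0\big)\le\varepsilon^{-s}\theta^n, \tag{4}$$
$$\mathbb P\big(E(a^n)\le\varepsilon E_0\big)\le\varepsilon^{H/2}(1-2\sigma)^{-n}. \tag{5}$$
*If $\sigma\le\lambda/8$, one can take $s=1/\lambda$ and $\theta=1-\sigma$.*

By (4) and the Borel–Cantelli lemma, almost every orbit converges linearly for every $\sigma$ below the threshold.

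Inequality (5) gives the cost of the repair. Since $\sigma<w_{\min}\le1/H$, reaching accuracy $\varepsilon\le1/2$ with probability $1/2$ takes $\Omega(H^2\log(1/\varepsilon))$ iterations on *every* quadratic with $H\ge3$. For diagonal $A$ and equal weights we have $\lambda=1/H$, and the choice $\sigma=1/(8H)$ attains this order. For comparison, randomized coordinate ascent needs $O(\lambda^{-1}\log(1/\varepsilon))$ iterations (Nesterov, 2012).

### 4.3 The effect of feedback

Since $Q_aQ_a^+=1$, the feedback form has $V_x^h=Q_x-Q_aQ_a^+Q_x=0$ at every timestep. No information travels backward, and the update reduces to
$$a_h'=a_h+\frac{\Delta-\langle\nabla_xr_h,\;x_h'-x_h\rangle}{\|\nabla_ar_h\|^2}\,\nabla_ar_h, \tag{6}$$
with gradients evaluated on the old trajectory. Write $a_{<H}=(a_1,\dots,a_{H-1})$.

**Theorem 5.** *Let $f$ and the $r_h$ be $C^2$, and suppose $\nabla_ar_h\ne0$ on the optimal trajectory for $h<H$. There are $v\ne0$ and $C,\varepsilon_0>0$ with the following property. If $\|a^0-a^*\|\le\varepsilon\le\varepsilon_0$, then every run of (6) with targets $\Delta_n\ge0$ and $J(a^n)\ge J(a^0)$ for all $n$ satisfies*
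$$\operatorname{dist}\big(a^n_{<H},\;a^0_{<H}+\mathbb R_{\ge0}\,v\big)\le C\varepsilon^2\quad\text{for all }n.$$
*Hence the proportion of the $\varepsilon$-ball from which any such run converges to $a^*$ is $O(\varepsilon^{(H-1)d-1})$.*

The hypothesis says that each optimal action before the last trades immediate reward for later reward, as is typical in planning.

## 5 WORKED EXAMPLES

We answer three questions by calculation: (1) Can exact search fail on the simplest problem? (2) Is the failure typical? (3) Is the executed action protected? For the first two, take $d=1$, $r_h=-a_h^2/2$ and equal weights. Both forms of D3P with exact search then read
$$a_h'=a_h-\Delta/a_h,\qquad \Delta=H\Big/\sum_ja_j^{-2},\qquad\sigma=1/2.$$

**Can exact search fail on the simplest problem?** Start from $(10,1,1)$. The last two actions stay equal. With $\rho=a_1/a_2$, the update gives $\rho'=-2\rho$ and $a_1'=a_1\big(1-3/(1+2\rho^2)\big)$. So $a_2,a_3\to0$, while
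$$a_1^\infty=10\prod_{n\ge0}\Big(1-\frac3{1+200\cdot4^n}\Big)>9.8.$$
The optimal first action is $0$.

**Is the failure typical?** Let the initial actions $z_h$ be independent standard Gaussians, and put $t=2\sum_n\Delta_n$. Each step lowers $a_h^2$ by at most $2\Delta$ and lowers the mean of the $a_h^2$ by exactly $\Delta$. The total decrease of this mean therefore satisfies
$$t/2\le H^{-1}\sum_h\min(z_h^2,t).$$
The right side divided by $t$ is nonincreasing in $t$, and $\mathbb E\min(z^2,1.1)<0.547<1.1/2$. By the law of large numbers, with probability tending to one as $H\to\infty$, we have $t<1.1$ and a total decrease below $0.547$. The initial mean tends to $1$, so more than 45% of the gap remains forever.

**Is the executed action protected?** A receding-horizon agent executes only $a_1$. For (1) with exact search, Corollary 1 makes this action stationary whenever $w_1>1/2$, and lets the other timesteps freeze it whenever $w_1<1/2$. For $H=3$, the threshold discount is $\gamma=(\sqrt5-1)/2$. Zhu et al. use $H=3$ and $H=4$. With equal weights, freezing then occurs for every grid with $\beta<2$ and $\beta<3$, respectively.

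## 6 CONCLUSIONS AND FUTURE WORK

The greedy choice of a shared target guarantees stationarity for only half of the timesteps. A gain ratio below the smallest weight guarantees it for all of them in the open-loop form, while the feedback form admits no such repair. These results concern the published update rules and their limits. They do not conflict with empirical gains from a few planning iterations.

Our rates cover only scalar actions and quadratic returns. We also leave open whether, with equal weights and exact search, almost every initial plan ends with exactly $\lfloor H/2\rfloor+1$ stationary timesteps.

## REFERENCES

K. Aomoto and P. J. Forrester. On a Jacobian identity associated with real hyperplane arrangements. *Compositio Mathematica*, 121, 2000.

G. Boole. On the comparison of transcendents, with certain applications to the theory of definite integrals. *Phil. Trans. Royal Society of London*, 147, 1857.

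A. A. Goldstein. On steepest descent. *SIAM Journal on Control*, 3, 1965.

P. Griffiths and J. Harris. *Principles of Algebraic Geometry*. Wiley, 1978.

R. Gu. Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800, 2026.

D. M. Murray and S. J. Yakowitz. Differential dynamic programming and Newton's method for discrete optimal control problems. *Journal of Optimization Theory and Applications*, 43, 1984.

Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22, 2012.

J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, 2nd edition, 2006.

F. Orabona and R. D'Orazio. New perspectives on the Polyak stepsize: Surrogate functions and negative results. arXiv:2505.20219, 2025.

B. T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 9, 1969.

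V. Roulet, S. Srinivasa, M. Fazel, and Z. Harchaoui. On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control. arXiv:2204.02322, 2022.

P. Wolfe. On the convergence of gradient methods under constraint. *IBM Journal of Research and Development*, 16, 1972.

J. Zhu, Y. Wang, L. Wu, T. Qin, W. Zhou, T.-Y. Liu, and H. Li. Making better decision by directly planning in continuous control. *ICLR*, 2023.

## A PROOF OF THE MAJORITY LAW

Primes denote quantities after one step. For a step $u=\Delta p$ with $\sigma\ge0$, Assumption 1 gives $0\le\sigma\Delta\le\Delta-\mu\|u\|^2/2$. Hence
$$\|u\|^2\le\frac{2\Delta}\mu,\qquad\|u\|\le\frac2{\mu\|p\|}\le\frac{2\|g_h\|}{\mu w_h}\quad\text{for every }h. \tag{7}$$
Assumption 1 also makes $\nabla J$ a diffeomorphism of $\mathbb R^{Hd}$.

Given a plan $\bar a$, put $S=S(\bar a)$ and $N=N(\bar a)$. Let $\phi(a_N)$ maximize $J$ over $a_S$ with $a_N$ fixed, and define
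$$W(a_N)=J(\phi(a_N),a_N),\qquad e(a)=W(a_N)-J(a).$$
Thus $e$ is the gain still available to the timesteps in $S$, and $e=0$ if $S$ is empty. The map $\phi$ is $C^1$ by the implicit function theorem, and
$$\phi(\bar a_N)=\bar a_S,\qquad e(\bar a)=0,\qquad e(a)\ge\tfrac\mu2\|a_S-\phi(a_N)\|^2. \tag{8}$$
The lemmas used below are proved in Section A.4.

### A.1 Proof of Theorem 1

The run stays in a compact superlevel set. Its gains are summable and $\inf\sigma_n>0$, so $\sum\Delta_n<\infty$. By (7), $\sum\|a^{n+1}-a^n\|^2<\infty$.

Choose a cluster point $\bar a$ for which $N=N(\bar a)$ has the largest cardinality, and put $S=S(\bar a)$. Suppose the run does not converge to $\bar a$. Then there is a closed ball $B$ about $\bar a$, of radius $r>0$, that misses infinitely many iterates and on which $g_h\ne0$ for all $h\in N$. On $B$ we have $\|p_N\|\le C$.

Take $a^{n_j}\to\bar a$, and let $m_j>n_j$ be the first later index with $a^{m_j}\notin B$. Then
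$$\|a_N^{m_j}-a_N^{n_j}\|\le C\sum_{n\ge n_j}\Delta_n\to0.$$
The steps tend to zero, so a subsequence of $a^{m_j}$ converges to some $b$ with $\|b-\bar a\|=r$ and $b_N=\bar a_N$. Since $b\in B$, we have $N(b)\supseteq N$, and maximality gives $N(b)=N$. Thus $g_S(b)=0$, so $b_S=\phi(b_N)=\bar a_S$. This contradicts $r>0$, and therefore $a^n\to\bar a$.

If $w(N)>\limsup\sigma_n$, Lemma 1 with small $\eta$ shows that $e(a^n)$ is eventually strictly increasing. But $e(a^n)\ge0$ and $e(a^n)\to0$, a contradiction. This proves (2). ∎

### A.2 Proof of Theorem 2

Put $\eta=(\underline\sigma-w(N))/2$, and take $B$ and $C$ from Lemma 1. The set $S$ is nonempty because $w(N)<1$. By (7) with $h\in S$, there is an open ball $B'\subseteq B\cap U$ about $\bar a$ such that every step from $B'$ with $\sigma\ge0$ lands in $B$.

Suppose $a^0,\dots,a^{n-1}\in B'$. Summing the estimate of Lemma 1 gives
$$e(a^n)+\eta\sum_{j<n}\Delta_j\le e(a^0).$$
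With (8), this yields
$$\|a_N^n-a_N^0\|\le Ce(a^0)/\eta,\qquad\|a_S^n-\phi(a_N^n)\|^2\le2e(a^0)/\mu.$$
By continuity of $e$ and $\phi$, these bounds force $a^n\in B'$ whenever $a^0$ lies in a sufficiently small neighborhood $U_0$, independent of $n$. Induction finishes the proof. ∎

### A.3 Proof of Corollary 1

(i) Lemma 2 and Theorem 1 give convergence. The gains tend to zero, so Lemma 2 gives $\|p(a^n)\|\to\infty$, and hence $S(a^\infty)\ne\emptyset$. The last claim of Lemma 2 gives $\limsup\sigma_n\le\beta/(1+\beta)$. Now apply (2).

(ii) Since $\nabla J$ is a diffeomorphism, there are plans $\bar a\ne a^*$ arbitrarily near $a^*$ with $S(\bar a)=S$. Choose $\underline\sigma$ strictly between $1-w(S)$ and $1/(1+\beta)$. On a small closed ball $U$ about $\bar a$, every step has $\sigma\ge\underline\sigma$ by Lemma 2. Shrink $U$ so that $g_h\ne0$ on $U$ for $h\notin S$, and $\min_UE\ge0.99\max_UE$. Theorem 2 gives the required open set.

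(iii) For $H\ge3$, apply (ii) with $|S|=H-1$. For $H=2$, suppose without loss of generality that $g_2(a^\infty)\ne0$. By (i), $g_1(a^n)\to0$. Exact search gives
$$\frac{\langle g_1',g_1\rangle}{\|g_1\|^2}=-\frac{\langle g_2',g_2\rangle}{\|g_2\|^2},\qquad\text{so}\qquad\frac{\|g_1'\|}{\|g_2'\|}\ge\frac{\|g_1\|}{\|g_2\|}\cos\vartheta_n,$$
where $\vartheta_n$ is the angle between $g_2$ and $g_2'$. These angles are $O(\|a^{n+1}-a^n\|)$ and hence square summable. So $\|g_1\|/\|g_2\|$ stays bounded away from zero, a contradiction. ∎

### A.4 Auxiliary lemmas

**Lemma 1.** *For each $\eta>0$ there are a ball $B$ about $\bar a$ and a constant $C$ such that every step with $a,a'\in B$ satisfies*
$$\|a_N'-a_N\|\le C\Delta,\qquad\big|e(a')-e(a)-(w(N)-\sigma)\Delta\big|\le\eta\Delta.$$

*Proof.* The first bound holds because $p_N$ is bounded near $\bar a$. The gradient $\nabla W(a_N)=g_N(\phi(a_N),a_N)$ is continuous and equals $g_N(\bar a)$ at $\bar a_N$. For some $\xi$ between $a_N$ and $a_N'$,
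$$W(a_N')-W(a_N)=\Delta\sum_{h\in N}w_h\frac{\langle\nabla_hW(\xi),g_h(a)\rangle}{\|g_h(a)\|^2}.$$
Each fraction tends uniformly to $1$ as $B$ shrinks. Subtract $J(a')-J(a)=\sigma\Delta$. ∎

**Lemma 2.** *A $\beta$-search step has gain at least $1/(2\beta L\|p\|^2)$ and ratio $\sigma\ge\mu/(4\beta L)$. If $a\to\bar a$ with $S(\bar a)\ne\emptyset$, all limit values of $\sigma$ lie in $[\frac1{1+\beta},\frac\beta{1+\beta}]$.*

*Proof.* Let $\varphi(t)=J(a+tp)-J(a)$, so $\dot\varphi(0)=1$. Some admissible target $t$ lies between $1/(\beta L\|p\|^2)$ and $1/(L\|p\|^2)$, and it has $\varphi(t)\ge t/2$. This bounds the gain. The bound on $\sigma$ follows because $\Delta\le2/(\mu\|p\|^2)$ by (7).

Let $m$ and $M$ be the minimum and maximum of $-\ddot\varphi$ on $[0,\beta\Delta]$, so that $1-Mt\le\dot\varphi(t)\le1-mt$ there. Compare $\varphi(\Delta)$ with $\varphi(\beta\Delta)$ and $\varphi(\Delta/\beta)$, or use $\dot\varphi(\Delta)=0$ if $\beta=1$. This gives
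$$\frac2{M(1+\beta)}\le\Delta\le\frac{2\beta}{m(1+\beta)}.$$
Also $1-M\Delta/2\le\sigma\le1-m\Delta/2$. As $a\to\bar a$, the step length tends to zero by (7). Hence $M/m\to1$ by Assumption 1, and the claim follows. ∎

**Lemma 3.** *If $J$ is real analytic, $\beta$-search satisfies Assumption 2 from almost every initial plan.*

*Proof.* The set $\mathcal R=\{a:S(a)=\emptyset\}$ has null complement, so it suffices to show that one-step preimages of null sets are null. An analytic map on $\mathcal R$ has this property if its Jacobian is nonsingular somewhere in each component.

For $\beta>1$, each step applies one of countably many maps $a\mapsto a+\beta^jp(a)$. The Jacobian of each tends to $I$ as $\min_h\|g_h\|\to\infty$, which is possible in every component.

For $\beta=1$, the step is analytic by the implicit function theorem. Use coordinates $g=(\varepsilon z,y)$, where $z\in\mathbb R^d$, and put $q=\varepsilon p$ and $\Delta=\varepsilon^2\tau$. The search equation becomes $\tau\,q^\top\bar Aq=1$, where $\bar A$ is the average of $-\nabla^2J$ along the step $\varepsilon\tau q$. Its solution, and the map $(z,y)\mapsto(z',y')$, extend analytically to $\varepsilon=0$. There the map is
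$$(z,y)\mapsto\Big(z-\frac{\|z\|^2}{w_1z^\top Bz}Bz,\;y\Big),$$
where $B=B(y)\succ0$ is the first diagonal block of $-\nabla^2J$. At an eigenvector $z$ for $\lambda_{\min}(B)$, the Jacobian determinant is $\det\big(I-B/(w_1\lambda_{\min}(B))\big)$. It is nonzero because $w_1<1$, and it stays nonzero for small $\varepsilon>0$. Choosing $y$ and the sign of $z$ reaches every component. ∎

## B PROOF OF THE VOLUME IDENTITY AND THE RATES

We use the coordinates $g=-A(a-a^*)$, which preserve volume ratios. Then $E(g)=\frac12g^\top A^{-1}g$, and a step $u$ sends $g$ to $y=g-Au$. Put $c=1/(1-2\sigma)$.

Fix $y$ with no zero coordinate. Regard $g=y+Au$ and $\Delta=-c\,y^\top u$ as polynomials in $u$, and define
$$F_h(u)=u_hg_h-w_h\Delta,\qquad h=1,\dots,H.$$
At a zero of $F$, summing over $h$ gives
$$u^\top Au=(1+1/c)\Delta=2(1-\sigma)\Delta. \tag{9}$$
A nonzero real zero therefore has $\Delta>0$, $u_h=\Delta w_h/g_h$, and gain $\Delta-u^\top Au/2=\sigma\Delta$. Thus $T_\sigma g=y$. Conversely, the step from any preimage of $y$ is a zero of $F$.

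Put $G=\operatorname{diag}(g)$ and $U=\operatorname{diag}(u)$. The Jacobian of $F$ is $F_u=G+UA+cwy^\top$. At each zero, define $\omega(u)=\det G/\det F_u$. Lemma 4 collects the properties of these weights.

### B.1 Proof of Theorem 3

The derivative of $F$ in $y$ is $F_y=U+cwu^\top$. Along an inverse branch, $\partial g/\partial y=I-AF_u^{-1}F_y$. Using $G^{-1}w=u/\Delta$ and (9),
$$\det\frac{\partial g}{\partial y}=\frac{\det\big(G+cw(y-Au)^\top\big)}{\det F_u}=\omega(u)\Big(1+\frac{c\,(y-Au)^\top u}\Delta\Big)=-(1+c)\,\omega(u).$$
This computation and Step 2 of Lemma 4 remain valid when $y$ has zero coordinates. So $T_\sigma$ is a local diffeomorphism on its whole domain. Change of variables gives, for nonnegative Borel functions $\psi$ and $\chi$,
$$\int\psi(g)\chi(T_\sigma g)\,dg=\int\mathcal L\psi(y)\chi(y)\,dy,\qquad\mathcal L\psi(y)=(1+c)\sum_{u\ne0}\omega(u)\psi(y+Au). \tag{10}$$
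By Lemma 4, $\mathcal L1=(1+c)\big(1-\frac1{1+c}\big)=c$. This is (3). ∎

### B.2 Proof of Theorem 4

By homogeneity take $E_0=1$. Inequality (5) follows by iterating (3) with $B=\{E\le\varepsilon\}$. For (4), it suffices to prove
$$\mathcal L(E^{-s})\le\theta E^{-s}. \tag{11}$$
Indeed, $E$ decreases along orbits, so (10) and (11) give
$$\operatorname{vol}\{E\le1,\;E\circ T_\sigma^n>\varepsilon\}\le\int_{\varepsilon<E\le1}\mathcal L^n(E^{-s})\le\theta^n\varepsilon^{-s}\operatorname{vol}\{E\le1\}.$$

**The case $\sigma\le\lambda/8$.** Cauchy–Schwarz and (9) give $\Delta\le2c(c+1)E(y)$. Put $z=\Delta/(2c(c+1)E(y))\in[0,1]$. Then
$$E(g)=E(y)+\sigma\Delta=\big(1+(c^2-1)z\big)E(y).$$
The numbers $(1+c)\omega(u)/c$, for $u\ne0$, form a probability distribution. By Lemma 4, the mean of $z$ under it is $y^\top\Lambda y/y^\top A^{-1}y\ge\lambda$. Convexity gives $(1+(c^2-1)z)^{-s}\le1-z(1-c^{-2s})$, so
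$$\mathcal L(E^{-s})\le c\big(1-\lambda(1-c^{-2s})\big)E^{-s}.$$
For $s=1/\lambda$ we have $c^{-2s}\le e^{-4\sigma/\lambda}\le1-3\sigma/\lambda$. The factor is then at most $(1-3\sigma)/(1-2\sigma)\le1-\sigma$.

**The general case $\sigma<w_{\min}$.** We show that preimages with very small gain carry total weight less than one. Normalize $\max_h|y_h|=1$, and take a small $\eta>0$. Implied constants depend only on $A,w,\sigma$.

One of the $H$ intervals $(\eta^{2j},\eta^{2j-2})$, $1\le j\le H$, contains no $|y_h|$. Put $\rho=\eta^{2j-1}$ for this $j$. The set $N=\{h:|y_h|\ge\rho/\eta\}$ is nonempty, and $|y_h|\le\eta\rho$ outside it. Let $Z$ be the set of zeros with $\Delta\le\rho^2$, including $u=0$, and put
$$m=\sum_{u\in Z}\omega(u),\qquad I_h=\sum_{u\in Z}\omega(u)\frac{y_h}{g_h}.$$
The quantity $1+c\sum_hw_hy_h/g_h$ equals $1+cy^\top u/\Delta=0$ at each nonzero zero. At $u=0$ it equals $1+c=1/\omega(0)$. Hence
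$$m+c\sum_hw_hI_h=1. \tag{12}$$

By (9), $\|u\|=O(\sqrt\Delta)$. For $h\in N$ and $u\in Z$, this gives $y_h/g_h=1+O(\eta)$, so $I_h=m+O(\eta)$. For $h\notin N$, Lemma 4 gives $I_h=-\sum_{u\notin Z}\omega(u)y_h/g_h$. Outside $Z$ we have $1/|g_h|=|u_h|/(w_h\Delta)=O(1/\rho)$, so $I_h=O(\eta)$.

Now (12) gives $m\le(1+O(\eta))/(1+cw_{\min})$. The total weight in (10) of the nonzero elements of $Z$ is therefore
$$(1+c)m-1\le\frac{1-w_{\min}}{1-2\sigma+w_{\min}}+O(\eta).$$
Since $\sigma<w_{\min}$, we can fix $\eta$ so that this is at most some $\theta_0<1$.

Every other preimage has $\Delta\ge\eta^{4H}$, and so $E(g)\ge(1+\delta)E(y)$ for a fixed $\delta>0$. These preimages have total weight at most $c$. Thus (11) holds with $\theta=\theta_0+c(1+\delta)^{-s}$, which is less than $1$ for large $s$. ∎

### B.3 The residue lemma

We use the Euler–Jacobi formula (Griffiths & Harris, 1978, Chapter 5). If $H$ quadratic polynomials $F_h$ have exactly $2^H$ distinct common zeros in $\mathbb C^H$, then these zeros are simple, and $\sum_{F(u)=0}q(u)/\det F_u=0$ for every polynomial $q$ of degree less than $H$.

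**Lemma 4.** *The system $F=0$ has exactly $2^H$ complex zeros, all real. Every $\omega(u)$ is positive, and $\omega(0)=1/(1+c)$. With sums over all zeros,*
$$\sum\omega=1,\qquad\sum\frac\omega{g_h}=0,\qquad\sum\omega\,\Delta=c^2\,y^\top\Lambda y.$$

*Proof. Step 1: counting.* Let $O$ be an open orthant not containing $y$. For $t>0$, the function
$$\tfrac12(g-y)^\top A^{-1}(g-y)-t\sum_hw_h\log|g_h|$$
has a unique minimizer $g(t)\in O$, continuous in $t$. The vector $u=A^{-1}(g(t)-y)$ satisfies $u_hg_h=tw_h$. Put $\kappa(t)=u^\top Au/t$, so that $y^\top u=t(1-\kappa)$.

As $t\to0$ we have $\kappa\to\infty$, because $y\notin\overline O$. Cauchy–Schwarz gives $(1-\kappa)^2\le2E(y)\kappa/t$, so $\kappa\to1$ as $t\to\infty$. Hence $\kappa(t)=1+1/c$ for some $t$. Then $t=-cy^\top u$, and $F(u)=0$.

Together with $u=0$, this gives $2^H$ distinct real zeros. The leading forms $u_h(Au)_h$ have no common nonzero complex zero, because all principal submatrices of $A$ are invertible. By Bézout's theorem there are no further zeros.

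*Step 2: positivity.* At $u=0$ we have $\det F_u=(1+c)\prod_hy_h$, which gives $\omega(0)$. At any other zero, $P=G^{-1}U=\operatorname{diag}(u_h^2/(w_h\Delta))$ is positive definite, and $y=(P^{-1}-A)u$. Since $G^{-1}F_u=I+PA+cuy^\top/\Delta$,
$$\det(G^{-1}F_u)=\det(I+PA)\Big(1+\frac c\Delta\,y^\top(I+PA)^{-1}u\Big).$$
The first factor is positive. The harmonic–arithmetic mean inequality $(A^{-1}+P)^{-1}\preceq(A+P^{-1})/4$ gives
$$y^\top(I+PA)^{-1}u=u^\top\big(P^{-1}-2(A^{-1}+P)^{-1}\big)u\ge\tfrac12y^\top u=-\frac\Delta{2c}.$$
So the second factor is at least $1/2$.

*Step 3: the sums.* Write $F(u)=M(u)u$ with $M=G+cwy^\top$. Then $\det M$ vanishes at every nonzero zero, and $M=F_u$ at $u=0$. Hence $\sum\det M/\det F_u=1$. The polynomial
$$\det M-\det G=c\sum_hw_hy_h\prod_{j\ne h}g_j$$
has degree less than $H$, so Euler–Jacobi gives $\sum\omega=1$. Applied to $\prod_{j\ne h}g_j$, it gives $\sum\omega/g_h=0$.

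For $l\ne h$, the polynomial $u_l\prod_{j\ne h}g_j$ agrees at all zeros with $w_l\Delta\prod_{j\ne h,l}g_j$, which has degree less than $H$. So $\sum\omega u_l/g_h=0$. Inserting $g_h=y_h+\sum_lA_{hl}u_l$ in the numerator of $\sum\omega g_h/g_h=1$ now yields $\sum\omega u_h/g_h=1/A_{hh}$.

At every zero, $u_h=-cw_h(y^\top u)/g_h$. Therefore $\sum\omega u_h=-cw_hy_h/A_{hh}$. Multiplying by $-cy_h$ and summing over $h$ gives the last identity. ∎

## C PROOF OF THEOREM 5

Since $J(a^n)\ge J(a^0)$, Assumption 1 gives $\|a^n-a^*\|\le\varepsilon\sqrt{L/\mu}$. The initial state is fixed, so (6) at $h=1$ gives
$$\Delta_n=\|\nabla_ar_1\|\,\|a_1^{n+1}-a_1^n\|=O(\varepsilon).$$

Put $z^n=a^n_{<H}$. By (6), $z^{n+1}=\Psi(z^n,\Delta_n)$ for a map $\Psi$ that does not involve $a_H$ and satisfies $\Psi(z,0)=z$. The denominators in (6) do not vanish near $a^*$ for $h<H$. Since $f$ and the $r_h$ are $C^2$, the derivative $\partial_\Delta\Psi$ is $C^1$ near $(a^*_{<H},0)$. Let $v$ be its value at this point. The first block of $v$ is $\nabla_ar_1/\|\nabla_ar_1\|^2$, so $v\ne0$.

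Integrating in $\Delta$ gives $\|z^{n+1}-z^n-\Delta_nv\|\le C_1\varepsilon\Delta_n$. With $t_n=\sum_{j<n}\Delta_j$, it follows that
$$\|z^n-z^0-t_nv\|\le C_1\varepsilon\,t_n.$$
If $C_1\varepsilon\le\|v\|/2$, then $t_n\le2\|z^n-z^0\|/\|v\|=O(\varepsilon)$. This proves the distance bound.

If the run converges to $a^*$, then $a^0_{<H}$ lies within $C\varepsilon^2$ of the line $a^*_{<H}+\mathbb Rv$ in $\mathbb R^{(H-1)d}$. Such plans occupy a proportion $O(\varepsilon^{(H-1)d-1})$ of the $\varepsilon$-ball. ∎
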